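# Chosen-Ciphertext and Non-Malleable Capacities for Wiretap Channels with Interactive Classical and Quantum Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study wiretap channels whose jammer and eavesdropper form one adaptive adversary, with leakage measured in trace distance. If the adversary exchanges $2^{o(n)}$ bits with a classical channel, or $O(n)$ qubits with a quantum channel, in block length $n$, then the strong secrecy capacity is attained by codes that are both semantically secure and non-malleable. The quantum threshold is sharp: every superlinear number of qubits admits a channel with strong secrecy capacity $1$ and semantic secrecy capacity $0$.

We then determine non-malleable capacities of finite memoryless channels whose tap does not depend on the jamming, when correct decoding is required only in the absence of jamming. For a noncausal jammer, the capacity is the larger of the secrecy capacity and the error-correction capacity against that jammer. For a causal jammer whose delay tends to infinity and is $o(n)$, we obtain a single-letter formula, provided that the secrecy capacity is positive or the channel is not symmetrizable.

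## I. Introduction

This paper asks how much rate it costs to protect a wiretap code against an adversary who listens and jams at the same time. Boche, Cai, Chen and Geitz [1] compared strong and semantic secrecy for general arbitrarily varying wiretap channels (GAVWCs). In their model the jammer, James, fixes the channel without seeing what the eavesdropper, Eve, receives. They left open the case in which James and Eve are one player, and they asked how wiretap coding is related to non-malleability. We treat both problems, for classical and for quantum adversaries.

### A. Literature Review

Semantic security for wiretap channels was formulated in [2]. Strongly secure codes can be made semantically secure at no rate cost for a fixed quantum wiretap channel [3], and for GAVWCs with sub-double-exponentially many jamming strategies [1]. An adaptive jammer has double-exponentially many strategies even on a memoryless channel, so the latter result does not cover him.

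Non-malleable codes were introduced by Dziembowski, Pietrzak and Wichs [4]. Cheraghchi and Guruswami [5] showed that rate $1-a$ is achievable against any $2^{2^{an}}$ tampering functions on $n$ bits. This bound also counts strategies, and it does not benefit from noise in the adversary's observation.

Wiretap codes were used against bitwise tampering in [6], and non-malleability for arbitrarily varying channels was considered in [7]. The capacity results closest to ours are due to Lin, Safavi-Naini, Cheraghchi and Wang [8]. Their adversary reads a fraction $\rho$ of a noiseless codeword and then tampers bit by bit. They obtain capacity $1-\rho$ when he can write at least as many bits as he reads. Quantum non-malleable codes have been constructed against split-state adversaries [9] and computationally bounded tampering [10].

Our proofs borrow several ideas. Sparse random bins, the distinction between heavy and light outputs, and selective tampering come from [5]; here the first two must be carried out for noncommuting operators. We also use the transcript expansion of quantum protocols [11], a minimax form of Uhlmann's theorem as in [12], a hybrid argument as in [13], the query states of [14], the change of measure of [15], and sub-blocks shorter than the jammer's delay as in [16].

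### B. Connections to Cryptography

Our main criterion compares the channel with an ideal one. In the ideal channel the adversary learns nothing about the message. He can only deliver it, delete it, or replace it by an unrelated message.

This criterion implies semantic security and non-malleability. It also covers the following chosen-ciphertext attack (CCA). The adversary selects two messages and attacks the transmission of one of them. He is then told Bob's output, except that the two selected messages are reported by the same symbol. If the code is within $\varepsilon$ of the ideal channel, his distinguishing advantage is at most $2\varepsilon$. Thus the selector, James and Eve of [1] may all be one player, whom we call James. Bob decodes once per transmission, and the code is public.

### C. Main Contributions

We address three questions.

- Can the strong secrecy capacity be attained with CCA security?
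- Does the answer change for a quantum adversary?
- How much rate is gained by asking for non-malleability without secrecy?

Theorem 1 answers the first question positively for classical systems with $2^{o(n)}$ exchanged bits and for quantum systems with $O(n)$ exchanged qubits. It needs no memorylessness and no bound on James's memory or computation.

Theorem 2 shows that $O(n)$ cannot be replaced by any superlinear bound. Measured by the dimension of James's interface, the double-exponential threshold of [1] therefore drops to a single-exponential one.

Theorems 3 and 4 address the third question for memoryless channels with a fixed tap. Against a noncausal jammer, a non-malleable code above the secrecy capacity must correct every attack. Against a delayed jammer, non-malleability can hold at rates where neither secrecy nor error correction is possible.

## II. Definitions

Logarithms are binary, and $\mathbb E_u$ is the uniform average over messages. For Hermitian operators, $\pm A\le B$ means $-B\le A\le B$.

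**Definition 1.** An *interactive GAVWC* consists, for each $n$, of a device with finite-dimensional memory and a nonempty set of *tolerated* strategies. The device receives a register of dimension $2^{O(n)}$ from Alice. It then exchanges $\ell_n$ qubits with James, in a fixed order and in fixed directions, applying fixed quantum channels in between. Finally it hands a register to Bob.

A *strategy* $\sigma$ is any sequence of operations by James, using a memory of arbitrary finite dimension. The system is *classical* if all registers and memories are classical.

Security is required against all strategies, and correct decoding under the tolerated ones. The model of [1] is the case in which James sends the name of a channel pair, receives Eve's output, and every strategy is tolerated. Causal observation, adaptive choice of taps and cost constraints can all be built into the device.

A *code* assigns an input state to each message $u\in\mathcal U$. Bob has a measurement with outcomes $v\in\mathcal U\cup\{\perp\}$, where $\perp$ means rejection. There is no shared key.

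Let $\rho^\sigma_{u,v}$ be James's final subnormalized state when $u$ is sent and $v$ is decoded, and put $\rho^\sigma_u=\sum_v\rho^\sigma_{u,v}$. The *average* and *maximal errors* are the average and maximum over $u$ of $1-\operatorname{Tr}\rho^\sigma_{u,u}$, for the worst tolerated $\sigma$. The *leakage* is
$$\delta=\sup_\sigma\ \mathbb E_u\,\tfrac12\big\|\rho^\sigma_u-\mathbb E_{u'}\rho^\sigma_{u'}\big\|_1 .$$

**Definition 2.** A code is *$\varepsilon$-semantically secure* if $\frac12\|\rho^\sigma_u-\rho^\sigma_{u'}\|_1\le\varepsilon$ for all $\sigma,u,u'$.

It is *$\varepsilon$-CCA secure* if for every $\sigma$ there are operators $\theta_a\ge0$, $a\in\mathcal U\cup\{\perp,\mathrm{same}\}$, of total trace one, such that
$$\tfrac12\sum_{v}\big\|\rho^\sigma_{u,v}-\theta_v-\mathbf 1\{v=u\}\,\theta_{\rm same}\big\|_1\le\varepsilon\qquad\text{for all }u. \tag{1}$$

It is *$\varepsilon$-non-malleable* [4] if the same holds with scalars $\theta_a$ and with $\operatorname{Tr}\rho^\sigma_{u,v}$ in place of $\rho^\sigma_{u,v}$.

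**Definition 3.** The capacity $C_{a\text{-}str}$ is the supremum of $\liminf\frac1n\log|\mathcal U|$ over code sequences with vanishing average error and leakage. The capacities $C_{m\text{-}sem}$, $C_{m\text{-}cca}$ and $C_{m\text{-}nm}$ require vanishing maximal error and vanishing $\varepsilon$ in the respective part of Definition 2.

By the triangle inequality, $C_{m\text{-}cca}\le C_{m\text{-}sem}\le C_{a\text{-}str}$. Taking traces in (1) gives $C_{m\text{-}cca}\le C_{m\text{-}nm}$.

**Remark 1.** Vanishing mutual information implies vanishing $\delta$, so Theorem 1 applies to codes that are strongly secure in the sense of [1]. The two measures can give different capacities for general systems. If Bob receives $n$ bits noiselessly and Eve sees them with probability $n^{-1/2}$, trace distance gives capacity $1$ and mutual information gives $0$. We therefore do not use the equivalence stated in [1, Lemma 1].

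**Definition 4.** A *memoryless system* has finite alphabets, a tap $V(z|x)$, a main channel $W(y|x,z,s)$ and an idle state $s_0$. Only the idle strategy, which always sends $s_0$, is tolerated. A *noncausal* James chooses $s^n$ after seeing $z^n$. A James with *delay* $\Delta_n\ge1$ chooses $s_i$ after seeing $z^{i-\Delta_n}$, and eventually sees all of $z^n$.

Put $W_s(y|x)=\sum_zV(z|x)W(y|x,z,s)$ and $W_q=\sum_sq(s)W_s$. We use the secrecy capacity of the pair $(W_{s_0},V)$ and the random-code capacity of $\{W_s\}$ [17]:
$$C_S=C_S(W_{s_0},V)=\max_{P_{UX}}\,[I(U;Y)-I(U;Z)],\qquad C_{ran}=\min_q\max_{P_X}I(P_X,W_q).$$
Let $C_{rel}$ be the largest rate at which the maximal error can vanish uniformly over all strategies, with no security requirement. The family $\{W_s\}$ is *symmetrizable* if $\sum_sT(s|x')W_s(y|x)$ is symmetric in $x,x'$ for some channel $T$.

## III. Main Results

**Theorem 1.** *An interactive GAVWC satisfies*
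$$C_{a\text{-}str}=C_{m\text{-}sem}=C_{m\text{-}cca}$$
*if it is classical and $\ell_n=2^{o(n)}$, or if it is quantum and $\ell_n=O(n)$.*

The proof is in Appendix C. For classical systems with $\ell_n$ polynomial in $n$, the conversion costs only $O(\log n)$ message bits.

The classical condition cannot be relaxed to $\ell_n=2^{an+o(n)}$ with $a>0$, because of the example in [1, Theorem 2]. The quantum condition is also sharp.

**Theorem 2.** *Let $g_n/n\to\infty$. There is an interactive GAVWC with a noiseless $n$-bit main channel and $\ell_n\le g_n$ for all large $n$, such that*
$$C_{a\text{-}str}=1,\qquad C_{m\text{-}sem}=0 .$$
*With $\ell_n=O(n^6)$, one can also make the mutual information between a uniform $n$-bit message and James's memory vanish, uniformly in his strategy.*

The device, given in Appendix D, hides the signal among random decoys and checks whether they have been disturbed. A uniform message looks like a decoy. James can, however, test for one particular message while almost never disturbing a decoy.

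We now turn to the third question.

**Theorem 3.** *A memoryless system with a noncausal James has*
$$C_{m\text{-}cca}=C_S,\qquad C_{m\text{-}nm}=\max\{C_S,\,C_{rel}\}.$$
*In particular, $C_{m\text{-}nm}=C_S$ if $\{W_s\}$ is symmetrizable.*

**Theorem 4.** *A memoryless system with delay $\Delta_n=o(n)$ has $C_{m\text{-}cca}=C_S$ and*
$$C_{m\text{-}nm}\le\max\{C_S,\,C_{ran}\}.$$
*Equality holds if $\Delta_n\to\infty$ and either $C_S>0$ or $\{W_s\}$ is not symmetrizable.*

The proofs are in Appendices E and F.

**Example 1.** Let $Y=X+S$ over the integers, with binary $X,S$ and $s_0=0$. Let the tap erase $X$ with probability $e\in(0,\frac12)$. Then $C_S=e$ and $C_{ran}=\frac12$. The channel is symmetrizable, so $C_{rel}=0$. The non-malleable capacity is $e$ against a noncausal James. It is $\frac12$ when $\Delta_n\to\infty$ and $\Delta_n=o(n)$.

Theorem 1 rests on two lemmas. The first describes all attacks on a secure code by bounded operators that do not depend on the attack.

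**Definition 5.** Let $\kappa\ge1$. A *$(D,\kappa,\eta)$-model* of a code consists of:

- operators $E_{u,v}\ge0$ with $\sum_vE_{u,v}\le I$, and operators $0\le O_u\le\kappa I$, where each family acts on a space of dimension at most $D$ and does not depend on $\sigma$;
- for each $\sigma$, a positive linear map $\Gamma_\sigma$ with $\operatorname{Tr}\Gamma_\sigma(I)=1$, and an operator $\omega_\sigma\ge0$ of trace at most one.

For all $\sigma$ and $u$, they must satisfy
$$\sum_v\|\rho^\sigma_{u,v}-\Gamma_\sigma(E_{u,v})\|_1\le\sqrt{\operatorname{Tr}\omega_\sigma O_u},\qquad \mathbb E_u\operatorname{Tr}\omega_\sigma O_u\le\eta^2. \tag{2}$$

**Lemma 1.** *Let a code have leakage $\delta$, and put $d=2^{\ell_n}$.*

1. *If the system is classical, the code has a $(d,1,\sqrt\delta)$-model.*
2. *In general, for every integer $r\ge1$, it has an $(rd^2,\ 64r^2d^{2/r},\ 6r\sqrt\delta)$-model.*

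**Lemma 2.** *Let a code with $N$ messages have average error at most $\lambda$ and a $(D,\kappa,\eta)$-model. Let $b>9\ln(2DN^2)$ be an integer, let $K$ be the least power of two with $K\ge\kappa b^4$, and suppose $N\ge Kb$. Then there is an $\varepsilon$-CCA secure code with $\lfloor N/(Kb)\rfloor$ messages and maximal error at most $2\lambda+2\varepsilon$, where*
$$\varepsilon=2\eta+76\,b^{-1/2}\log K .$$

The lemmas are proved in Appendices A and B.

## IV. Concluding Remarks and Discussions

### A. Comparison of the capacities

The relevant size of an adaptive adversary is the length of his interaction with the channel. Below the thresholds of Theorem 1, every achievability result for strong secrecy is also one for CCA security.

Above the quantum threshold, the speed at which the leakage vanishes matters. If $\ell_n$ is polynomial and $\delta=o(\ell_n^{-2})$, then Lemmas 1 and 2 with $r=\ell_n$ still give CCA security at no rate cost. Theorem 2 shows that $\delta\to0$ alone does not suffice.

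### B. Remaining cryptographic problems

Our codes are obtained by random selection, and we make no claim of efficiency. We do not treat repeated decoding of one transmission. Theorem 3 reduces non-malleability above $C_S$ to error correction, but does not evaluate $C_{rel}$ in general. Theorem 4 does not determine $C_{m\text{-}nm}$ in general for bounded delay, or for symmetrizable channels with $C_S=0$.

## Appendix A. Proof of Lemma 1

### A. Proof of Part 1

Let $t\in\{0,1\}^{\ell_n}$ be the transcript. Given $u$, the probability of $(t,v)$ factors as $\sigma(t)P(t,v|u)$. Here $\sigma(t)$ is the product of the conditional probabilities of James's bits, and $P$ does not depend on $\sigma$. Given $t$, James's memory is in a state $\tau_t$ that does not depend on $(u,v)$.

Put $P(t|u)=\sum_vP(t,v|u)$ and $P(t)=\mathbb E_uP(t|u)$. With $0/0=0$, define diagonal operators by
$$E_{u,v}(t)=\frac{P(t,v|u)}{\max\{P(t|u),P(t)\}},\qquad O_u=I-\sum_vE_{u,v},\qquad \omega_\sigma(t)=\sigma(t)P(t).$$
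Let $\Gamma_\sigma(X)=\sum_t\omega_\sigma(t)X_{tt}\,\tau_t$. Since $P(t)E_{u,v}(t)\le P(t,v|u)$, the sum of norms in (2) equals
$$1-\sum_t\sigma(t)\min\{P(t|u),P(t)\}=\operatorname{Tr}\omega_\sigma O_u .$$

This is the total variation distance between the transcript given $u$ and the average transcript. It lies in $[0,1]$, so it is at most its square root. Its average over $u$ is at most $\delta$, because James may store $t$. ∎

### B. Proof of Part 2

Purify Alice's states and replace all channels by isometries. The environments of Alice and the device stay on the *honest side*, and James keeps his own. It suffices to treat such strategies, since a final partial trace can be absorbed into $\Gamma_\sigma$.

Cut the interaction into $r$ stages of at most $\lceil\ell_n/r\rceil$ qubits each. Put $d_0=2^{\lceil\ell_n/r\rceil}\le2d^{1/r}$. Expanding each transmitted qubit in the computational basis writes the isometry of stage $i$ as
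$$\mathsf N_i=\sum_tA_{i,t}\otimes B_{i,t}. \tag{3}$$
There are at most $d_0$ terms, and all factors are contractions. The $A_{i,t}$ act on the honest side and do not depend on $\sigma$. The $B_{i,t}$ act on James's side.

Let $\phi_{u,i}$ be the joint state after stage $i$ when $u$ is sent. Add an untouched register to the honest side and define
$$\psi_i=|\mathcal U|^{-1/2}\sum_u|u\rangle\otimes\phi_{u,i}.$$
James's marginal of $\psi_i$ is the average of his marginals of the $\phi_{u,i}$. By (3),
$$\phi_{u,i}=\sum_{\mathbf t}a_{u,\mathbf t}\otimes b_{\mathbf t},\qquad \psi_i=\sum_{\mathbf t}a_{\mathbf t}\otimes b_{\mathbf t},$$
where $\mathbf t$ takes at most $d$ values and only the $b_{\mathbf t}$ depend on $\sigma$. Let $\mathcal H_i$ be the span of the $a_{\mathbf t}$.

**Step 1: one approximation for all strategies.** After stage $i$, James can stop touching his memory and send only fresh qubits. Hence his leakage at that time is at most $\delta$. Uhlmann's theorem and the bound $\|\sqrt\rho\sqrt{\rho'}\|_1\ge1-\frac12\|\rho-\rho'\|_1$ give, for every $\sigma$,
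$$\max_{(T_u)}\ \mathbb E_u\operatorname{Re}\langle\phi_{u,i},(T_u\otimes I)\psi_i\rangle\ge1-\delta .$$
The maximum is over tuples of contractions between the honest spaces, a compact convex set.

The objective is real-bilinear in $(T_u)$ and the Gram matrix of $(b_{\mathbf t})$. These Gram matrices form a convex set, because James can run one of two strategies controlled by a private qubit. By the minimax theorem, one tuple $(T_{u,i})$ works for all $\sigma$. Omitting identity factors, we obtain
$$e_{u,i}:=\phi_{u,i}-T_{u,i}\psi_i,\qquad \mathbb E_u\|e_{u,i}\|^2\le2\delta .$$
At $i=0$ the two sides are in a product state, so we can take $e_{u,0}=0$.

**Step 2: bounded operators for the error.** Put $g_{u,i}=e_{u,i}-\mathsf N_ie_{u,i-1}$. Then
$$\|e_{u,r}\|\le\sum_{i=1}^r\|g_{u,i}\|,\qquad \mathbb E_u\|g_{u,i}\|^2\le8\delta. \tag{4}$$
The states $\phi$ cancel in $g_{u,i}$, which leaves
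$$g_{u,i}=\sum_t\big[(A_{i,t}T_{u,i-1}-T_{u,i}A_{i,t})\otimes B_{i,t}\big]\psi_{i-1}=(G_{u,i}\otimes I)\,\xi_i ,$$
where
$$\xi_i=d_0^{-1/2}\sum_t|t\rangle\otimes B_{i,t}\psi_{i-1},\qquad G_{u,i}=d_0^{1/2}\sum_t\langle t|\otimes(A_{i,t}T_{u,i-1}-T_{u,i}A_{i,t}).$$

The vector $\xi_i$ has norm at most one and does not depend on $u$. The operator $G_{u,i}$, restricted to $\mathbb C^{d_0}\otimes\mathcal H_{i-1}$, has norm at most $2d_0$ and does not depend on $\sigma$. Let $\omega_i$ be the marginal of $\xi_i$ on that space, and set
$$\omega_\sigma=\frac1r\bigoplus_i\omega_i,\qquad O_u=4r^2\bigoplus_iG_{u,i}^\dagger G_{u,i}.$$
The dimension is at most $rd^2$, and $O_u\le16r^2d_0^2I\le64r^2d^{2/r}I$. By (4) and the Cauchy–Schwarz inequality,
$$\operatorname{Tr}\omega_\sigma O_u=4r\sum_i\|g_{u,i}\|^2\ge4\|e_{u,r}\|^2,\qquad \mathbb E_u\operatorname{Tr}\omega_\sigma O_u\le32r^2\delta .$$

**Step 3: Bob's output.** Let $(\Lambda_v)$ be Bob's measurement. Let $E_{u,v}$ be the compression of $T_{u,r}^\dagger\Lambda_vT_{u,r}$ to $\mathcal H_r$, so that $\sum_vE_{u,v}\le I$. Put
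$$\Gamma_\sigma(X)=\operatorname{Tr}_{\mathcal H_r}\big[(X\otimes I)\psi_r\psi_r^\dagger\big].$$
The families $(\rho^\sigma_{u,v})_v$ and $(\Gamma_\sigma(E_{u,v}))_v$ arise by applying the same channel to $\phi_{u,r}$ and to $T_{u,r}\psi_r$. For vectors of norm at most one,
$$\|ff^\dagger-hh^\dagger\|_1\le2\|f-h\|. \tag{5}$$
The sum of norms in (2) is therefore at most $2\|e_{u,r}\|$, and Step 2 completes the proof. ∎

## Appendix B. Proof of Lemma 2

We use the matrix Chernoff bound in the following form. Let $X$ be a sum of independent operators in dimension at most $D$, each between $0$ and $cI$. For $0<\alpha\le1$ and $\tau>0$,
$$\pm(X-\mathbb EX)\le\alpha(\mathbb EX+\tau I)\quad\text{except with probability at most }2De^{-\alpha^2\tau/(3c)}. \tag{6}$$
To obtain this from [18, Theorem 1.1], conjugate $X+\tau I$ by $(\mathbb EX+\tau I)^{-1/2}$ and split its deterministic part into small summands. The mean becomes $I$, and every summand has norm at most $c/\tau$.

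We also use the fact that, for a positive map $\Gamma$,
$$\pm A\le B\quad\Longrightarrow\quad\|\Gamma(A)\|_1\le\operatorname{Tr}\Gamma(B). \tag{7}$$
This follows by writing $A=\frac12(B+A)-\frac12(B-A)$.

**The code.** Put $M=\lfloor N/(Kb)\rfloor$, $\alpha=b^{-1/2}$ and $\tau=b^{-2}$. Keep $MKb\ge N/2$ messages, call their set $\mathcal U$ again, and merge all other outputs into $\perp$. The average error is now at most $2\lambda$, and the average in (2) is at most $2\eta^2$.

Split $\mathcal U$ into $K$ equal parts, indexed by $k\in\{0,1\}^{\log K}$. Independently partition each part, uniformly at random, into $M$ labelled cells of size $b$. From cell $m$ of part $k$, choose $u_{m,k}$ uniformly and independently. Let $\mathcal B_m=\{u_{m,k}\}_k$ and $\mathcal C=\bigcup_m\mathcal B_m$.

To send $m$, Alice sends a uniform element of $\mathcal B_m$ with the old code. Bob outputs $m'$ if the old decoder returns an element of $\mathcal B_{m'}$, and $\perp$ otherwise.

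**Step 1: averages over a bin.** For $v\in\mathcal U$, put $E^\circ_{u,v}=\mathbf 1\{u\ne v\}E_{u,v}$ and
$$Q=\mathbb E_uE_{u,u},\qquad F_v=\mathbb E_uE^\circ_{u,v},\qquad O=\mathbb E_uO_u .$$
Let $Q^m,F_v^m,O^m$ be the corresponding averages over $u\in\mathcal B_m$. Then $Q+\sum_vF_v\le I$, and likewise in each bin.

For fixed $m$, the $u_{m,k}$ are independent and uniform in their parts. Since $\alpha^2\tau K\ge\kappa b$, (6) shows that each of the bounds
$$\pm(F^m_v-F_v)\le\alpha(F_v+\tau I),\qquad \pm(Q^m-Q)\le2\alpha I,\qquad O^m\le2O+\alpha^2I \tag{8}$$
fails with probability at most $2De^{-b/3}$.

The terms $\tau I$ are too large to be summed over $v$. Let $\Pi_v$ therefore project onto the eigenspaces of $F_v$ with eigenvalue at least $\tau$, and define the heavy and light parts
$$H_v=\Pi_vF_v,\qquad L_v^m=\Pi_v^\perp F^m_v\Pi_v^\perp .$$
Since $\tau\Pi_v\le H_v$, (8) implies
$$\pm(\Pi_vF_v^m\Pi_v-H_v)\le2\alpha H_v,\qquad L^m_v\le3\tau I,\qquad\sum_vL^m_v\le8I. \tag{9}$$
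The last bound uses $L^m_v\le2F^m_v+2\Pi_vF_v^m\Pi_v\le2F^m_v+6H_v$.

**Step 2: light outputs miss the code.** Let $\mathcal A$ be one of the $2\log K$ sets obtained by fixing one bit of $k$. Put
$$L_v^{m,\mathcal A}=\frac1K\sum_{k\in\mathcal A}\Pi_v^\perp E^\circ_{u_{m,k},v}\Pi_v^\perp\ \le\ L^m_v .$$
Condition on all cells and on $(u_{m,k})_{k\in\mathcal A}$, which determines these operators. Suppose they satisfy the last two bounds in (9), as they do whenever (8) holds.

The choices in all other cells are still independent. Hence
$$\sum_{v\in\mathcal C\setminus\{u_{m,k}:\,k\in\mathcal A\}}L_v^{m,\mathcal A} \tag{10}$$
is a sum of independent operators of norm at most $3/b^2$, with mean at most $(8/b)I$. Apply (6) with $1$ and $1/b$ in place of $\alpha$ and $\tau$. The sum (10) is then at most $(17/b)I$, except with probability at most $2De^{-b/9}$.

Altogether we have used at most $M(N+2+2\log K)\le N^2$ events. By the choice of $b$, some code satisfies (8) and all the bounds on (10). Fix such a code.

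For every $k$ and every $v\in\mathcal C\setminus\{u_{m,k}\}$, the term indexed by $(k,v)$ appears in (10) for some $\mathcal A$. Indeed, if $v=u_{m,k'}$, fix a bit in which $k$ and $k'$ differ. Otherwise any $\mathcal A\ni k$ will do. Consequently
$$\sum_{v\in\mathcal C}L^m_v\le\frac{34\log K}{b}\,I. \tag{11}$$

Positivity of $F_v^m$ bounds its off-diagonal blocks:
$$\pm(\Pi_vF^m_v\Pi_v^\perp+\Pi_v^\perp F^m_v\Pi_v)\le\alpha\,\Pi_vF^m_v\Pi_v+\alpha^{-1}L^m_v .$$
With (9), this gives $\pm(F^m_v-H_v)\le5\alpha H_v+2\alpha^{-1}L^m_v$. By (7) and (11), for all $m$ and all $\sigma$,
$$\sum_{v\in\mathcal C}\|\Gamma_\sigma(F^m_v-H_v)\|_1\le73\,\alpha\log K. \tag{12}$$

**Step 3: the ideal channel.** Define
$$\theta_{\rm same}=\Gamma_\sigma(Q),\qquad\theta_{m'}=\sum_{v\in\mathcal B_{m'}}\Gamma_\sigma(H_v),\qquad\theta_\perp=\Gamma_\sigma\Big(I-Q-\sum_{v\in\mathcal C}H_v\Big).$$
These operators are positive, have total trace one, and do not depend on the message sent.

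Fix $m$, and replace each $\rho^\sigma_{u,v}$ with $u\in\mathcal B_m$ by $\Gamma_\sigma(E_{u,v})$. By (2), (8) and concavity of the square root, this changes the sum in (1) by at most
$$\sqrt{\operatorname{Tr}\omega_\sigma O^m}\le e:=2\eta+\alpha.$$

After the replacement, output $m'$ carries the operator
$$\sum_{v\in\mathcal B_{m'}}\Gamma_\sigma(F^m_v)+\mathbf 1\{m'=m\}\,\Gamma_\sigma(Q^m).$$
By (8) and (12), these outputs contribute at most $e':=75\alpha\log K$ to the sum in (1).

The replaced operators for all outputs, including $\perp$, add up to $\Gamma_\sigma(I)$ minus a positive operator of trace at most $e$. The ideal ones add up to $\Gamma_\sigma(I)$. Thus $\perp$ contributes at most $e+e'$. The full sum is at most $2e+2e'\le2\varepsilon$, which proves (1).

Finally, for tolerated $\sigma$, (2) gives $\operatorname{Tr}\theta_{\rm same}\ge1-2\lambda-2\eta$. By (1), every message has error at most $2\lambda+2\eta+\varepsilon\le2\lambda+2\varepsilon$. ∎

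## Appendix C. Proof of Theorem 1

Take codes of positive asymptotic rate with $N_n$ messages, average errors $\lambda_n\to0$ and leakages $\delta_n\to0$. The size of Alice's register forces $\log N_n=O(n)$.

In the classical case apply Part 1 of Lemma 1. In the quantum case apply Part 2 with $r_n=\lceil\min\{n,\delta_n^{-1/4}\}\rceil$. Then $r_n\to\infty$, $r_n\sqrt{\delta_n}\to0$, and
$$\log\kappa_n=2\ell_n/r_n+O(\log n)=o(n).$$
In both cases $\eta_n\to0$, $\kappa_n=2^{o(n)}$ and $\log D_n\le2^{o(n)}$.

Apply Lemma 2 with $b_n=n^3+\lceil9\ln(2D_nN_n^2)\rceil$. Then $K_nb_n=2^{o(n)}$, so no rate is lost. Also $b_n^{-1/2}\log K_n\to0$, so $\varepsilon_n\to0$. Hence $C_{m\text{-}cca}\ge C_{a\text{-}str}$. ∎

## Appendix D. Proof of Theorem 2

Let $J=\min\{\lfloor g_n/(2n+2)\rfloor,n^5\}$, so $J\to\infty$. In a register of $n+1$ qubits, take orthonormal vectors $|*\rangle$ and $|x\rangle$, $x\in\{0,1\}^n$. Put
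$$\psi_x=(|*\rangle+|x\rangle)/\sqrt2 .$$

The device takes a classical input $x$ and will deliver it unchanged to Bob. It chooses $j^*$ uniformly from $\{1,\dots,J\}$, sets $x_{j^*}=x$, and draws the other $x_j$ independently and uniformly.

In slot $j$ it sends $\psi_{x_j}$ to James, receives a register back, and measures the projector onto $\psi_{x_j}$. A failed test raises an alarm. After an alarm the device sends only $|*\rangle$. Thus $\ell_n=(2n+2)J\le g_n$.

**Strong secrecy.** Use the identity code with a uniform message. Then $x_1,\dots,x_J$ are independent and uniform, and independent of $j^*$.

Let $a_j$ be the probability of no alarm before slot $j$. At that time James's memory and the alarm flag are independent of $x_j$. Conditioned on no alarm so far, his action in slot $j$ has an isometric dilation $\mathsf U$ that does not depend on $x_j$. Write
$$\mathsf U\psi_x=\psi_x\otimes f_x+w_x ,$$
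where $w_x$ is the component that fails the test. Put $p_j=\mathbb E_x\|w_x\|^2$. The first alarm occurs in slot $j$ with probability $a_jp_j$, so $\sum_ja_jp_j\le1$.

For $x\ne x'$, preservation of $\langle\psi_x,\psi_{x'}\rangle=\frac12$ gives
$$\tfrac12\,|1-\langle f_x,f_{x'}\rangle|\le\|w_x\|+\|w_{x'}\|.$$
Hence $\|f_x-f_{x'}\|^2\le4(\|w_x\|+\|w_{x'}\|)$. By (5), the two resulting states of James's memory and the flag have trace distance at most
$$\|f_x-f_{x'}\|+\tfrac12\big(\|w_x\|^2+\|w_{x'}\|^2\big).$$
The average over $x,x'$ is at most $\sqrt8\,p_j^{1/4}+p_j\le4p_j^{1/4}$.

The later slots act on the memory and the flag by a channel that does not depend on $x_j$. The final leakage about $x_j$ is therefore at most $4a_jp_j^{1/4}\le4(a_jp_j)^{1/4}$. Averaging over $j^*$ and using concavity yields
$$\delta\le4J^{-1/4}\to0 .$$
Thus $C_{a\text{-}str}=1$. For $J=n^5$ we have $n\delta\to0$. The continuity bound [19] then makes the mutual information at most $2n\delta+o(1)\to0$.

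**Semantic security fails.** Take any code with $M\ge2$ messages and maximal error $\lambda$. Let $\mathcal D_m$ be the set of strings that Bob decodes as $m$ with probability greater than $\frac12$. These sets are disjoint, and $\Pr\{x\in\mathcal D_m\mid m\}\ge1-2\lambda$. Choose $m_0$ with $|\mathcal D_{m_0}|\le2^n/M$.

In every slot, James measures the projector onto $\operatorname{span}\{|x\rangle:x\in\mathcal D_{m_0}\}$ and returns the register. A state $\psi_x$ with $x\notin\mathcal D_{m_0}$ gives no click and is undisturbed. A state with $x\in\mathcal D_{m_0}$ clicks with probability $\frac12$. The probability that some decoy lies in $\mathcal D_{m_0}$ is at most $J/M$.

So James sees a click with probability at least $\frac12-\lambda-J/M$ under $m_0$, and at most $\lambda+J/M$ under any other message. Hence
$$\varepsilon\ge\tfrac12-2\lambda-2J/M .$$
Since $J\le n^5$, no positive rate is achievable. ∎

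## Appendix E. Proof of Theorem 3

We need two lemmas. The first is a nonstationary form of the converse of Tyagi and Watanabe [15], and we prove it by their change-of-measure method.

**Lemma 3.** *Let $(W_i,V_i)$, $1\le i\le n$, be wiretap channels on fixed finite alphabets. Suppose a code with $M$ messages has average success probability $p$ on $\prod_iW_i$ and leakage $\delta$ on $\prod_iV_i$. If $p-\delta\ge\gamma>0$, then*
$$\log M\le\sum_iC_S(W_i,V_i)+o(n),$$
*where $o(n)$ depends only on $\gamma$ and the alphabets.*

*Proof.* We may take the decoder deterministic. Let $P$ be the law of $(U,X^n,Y^n,Z^n)$, with $U$ uniform and the two outputs conditionally independent given $X^n$. Multiply $P$ by the indicator of correct decoding and by $\min\{1,P(z^n)/P(z^n|u)\}$. These factors lie in $[0,1]$ and have means $p$ and $1-\delta$, so the resulting mass is at least $\gamma$.

Normalize it to a law $\tilde P$. Then $\tilde P\le P/\gamma$ and $\tilde P(u,z^n)\le P(z^n)/(\gamma M)$. Under $\tilde P$ we therefore have $H(U|Y^n)=0$ and $H(U|Z^n)\ge\log(\gamma M)$. With $T_i=(Y^{i-1},Z_{i+1}^n)$, the Csiszár sum identity [17] gives
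$$\log(\gamma M)\le\sum_i\big[I(U;Y_i|T_i)-I(U;Z_i|T_i)\big]. \tag{13}$$

By convexity and the chain rule for divergence,
$$\sum_iD(\tilde P_{Y_i|UT_iX_i}\|W_i|\tilde P)\le\sum_iD(\tilde P_{Y_i|UX^nZ^nY^{i-1}}\|W_i|\tilde P)\le D(\tilde P\|P)\le\log\tfrac1\gamma .$$
The same holds for the $Z_i$, taken in reverse order.

In term $i$ of (13), replace $Y_i$ and $Z_i$ by fresh outputs of $W_i$ and $V_i$ on input $X_i$. By Pinsker's inequality, the laws of $(U,T_i,Y_i)$ and $(U,T_i,Z_i)$ change by $O(n^{-1/2})$ in total variation, on average over $i$. The conditional entropies of $Y_i$ and $Z_i$ have a concave modulus of continuity that depends only on their own alphabets [19]. So the sum changes by $o(n)$. After the replacement, term $i$ is at most $C_S(W_i,V_i)$. ∎

For a code on a memoryless system, let $\delta(k)$ be the leakage of $Z^k$. Let $p_\sigma$ be the average success probability under $\sigma$.

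**Lemma 4.** *Let an $\varepsilon$-non-malleable code have $M$ messages and maximal error $\lambda$ under the idle strategy. Suppose that, for every $A\subseteq\mathcal Z^k$, James can use the strategy $\sigma_A$ that acts as $\sigma$ if $Z^k\in A$ and is idle otherwise. Then*
$$\delta(k)\le p_\sigma+2\varepsilon+\lambda+1/M .$$

*Proof.* Let $\hat U$ be Bob's output, and put $f_u(z)=\Pr_\sigma\{Z^k=z,\ \hat U\ne u\mid u\}$. Fix $u\ne u'$, and consider the event $\hat U\notin\{u,u'\}$ under $\sigma_A$.

Its ideal probability is the same for the messages $u$ and $u'$, so its real probabilities differ by at most $2\varepsilon$. Given $u$, it has probability at least $f_u(A)-\Pr_\sigma\{\hat U=u'\mid u\}$. Given $u'$, it has probability at most $f_{u'}(A)+\lambda$. Taking $A=\{f_u>f_{u'}\}$, we obtain
$$\sum_z\min\{P(z|u),P(z|u')\}\ge\sum_z\min\{f_u(z),f_{u'}(z)\}\ge f_u(\mathcal Z^k)-2\varepsilon-\lambda-\Pr\nolimits_\sigma\{\hat U=u'\mid u\}.$$

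This also holds for $u=u'$. Average over independent uniform $u,u'$. By concavity of the minimum, the left side is at most $1-\delta(k)$. The right side is at least $1-p_\sigma-2\varepsilon-\lambda-1/M$. ∎

**Achievability.** James's memory is generated from $Z^n$ alone, and he may keep $Z^n$. Hence $C_{a\text{-}str}=C_S$, by the wiretap coding theorem [17, Ch. 17] and Lemma 3. Theorem 1 gives $C_S=C_{m\text{-}cca}\le C_{m\text{-}nm}$. This argument also applies to every delay.

A code with maximal error $\lambda$ under all strategies is $\lambda$-non-malleable, with $\theta_{\rm same}=1$. Thus $C_{rel}\le C_{m\text{-}nm}$.

**Converse.** Take non-malleable codes with $\varepsilon,\lambda\to0$ and asymptotic rate above $C_S$. Lemma 3 gives $\delta(n)\to1$. A noncausal James satisfies the hypothesis of Lemma 4 with $k=n$ for every $\sigma$. Hence $p_\sigma\to1$ uniformly in $\sigma$.

Averaging the definition of non-malleability over messages gives $\theta_{\rm same}\ge p_\sigma-\varepsilon-1/M$. Every message is therefore decoded with probability at least $p_\sigma-2\varepsilon-1/M\to1$. So the rate is at most $C_{rel}$.

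For symmetrizable channels, $C_{rel}=0$ already against a James who ignores $Z^n$ [17, Ch. 12]. ∎

## Appendix F. Proof of Theorem 4

Appendix E gives $C_{m\text{-}cca}=C_S\le C_{m\text{-}nm}$. Put $C^*=\max\{C_S,C_{ran}\}$.

### A. Converse

Suppose non-malleable codes with $\varepsilon,\lambda\to0$ have asymptotic rate $R>C^*$. Fix an integer $J$ with $\log|\mathcal X|/J<R-C^*$, and let $q$ attain the minimum in $C_{ran}$.

For $0\le j\le J$, put $k_j=\lfloor jn/J\rfloor$. Let $\sigma_j$ be idle for the first $k_j+\Delta_n$ uses and draw independent states from $q$ afterwards. James knows $Z^{k_j}$ before this jamming starts, so Lemma 4 gives
$$\delta(k_j)\le p_{\sigma_j}+o(1).$$

Now apply Lemma 3 to Bob's channel under $\sigma_{j+1}$, with the tap $V$ in the first $k_j$ uses and a constant output afterwards. The secrecy capacities add up to at most
$$nC^*+(n/J+1+\Delta_n)\log|\mathcal X|,$$
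which is below $nR$ by a linear amount. Hence
$$p_{\sigma_{j+1}}\le\delta(k_j)+o(1).$$

Since $\delta(k_0)=0$, induction on $j$ gives $p_{\sigma_J}=o(1)$. But $\sigma_J$ is the idle strategy, a contradiction.

### B. Achievability

It remains to approach $C_{ran}$ when it is positive. We use the following results on arbitrarily varying channels [17, Ch. 12], [20], [21]. Let $R<C_{ran}$ and $\beta>0$. For all large $h$ there are $h^2$ codes of length $h$ and rate at least $R$ such that a uniformly chosen one has error at most $\beta$, for each message and each state sequence. If $\{W_s\}$ is not symmetrizable, a single code with a stochastic encoder has this property.

Suppose first that $C_S>0$. Since $C_{ran}>0$, compactness gives
$$6c:=\min_q\max_{x,x'}\|W_q(\cdot|x)-W_q(\cdot|x')\|_1>0 .$$
Alice draws a uniform key consisting of $t$ letters $x_1,\dots,x_t$ and $B$ indices $i_1,\dots,i_B\in\{1,\dots,h^2\}$. The numbers $t,h,h'$ are constants, and $B$ grows linearly with $n$. For large $n$ we have $\Delta_n\ge\max\{h,h'\}$. The transmission has three phases.

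1. Alice sends the key with a CCA secure code of rate at least $C_S/2$ from Theorem 3. Bob rejects if he decodes $\perp$.
2. For $j=1,\dots,t$, Alice repeats $x_j$ for $h'$ uses. Bob rejects unless the empirical output distribution of each sub-block is within $\ell_1$-distance $c$ of $W_{s_0}(\cdot|\hat x_j)$. Here $\hat x_j$ is taken from his decoded key.
3. Alice encodes the message with an outer code of length $B$ that corrects $2\beta B$ errors. She sends its $j$th symbol with inner code number $i_j$.

By the Gilbert–Varshamov bound, phase 3 can have rate at least $(1-4\beta)R-1/h$. Phase 1 takes a fraction $O((\log h)/h)$ of the time, and phase 2 has constant length. The total rate can thus be made arbitrarily close to $C_{ran}$.

By (1), at a cost $o(1)$ in total variation, we may replace phase 1 by its ideal version. There James's memory and an outcome $a$ are jointly independent of the key. Bob obtains the true key if $a=\mathrm{same}$, and obtains $a$ otherwise. Because of the delay, the states in each later sub-block depend only on James's randomness and on what he saw before it. Given the past, they are independent of the key component used in that sub-block.

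*Case 1: $a$ is a replacement key.* Condition on $a$, on the past, and on the states in test $j$, and let $q$ be their type. Some letter $x$ satisfies $\|W_q(\cdot|x)-W_{s_0}(\cdot|\hat x_j)\|_1\ge3c$, and $x_j$ equals this letter with probability $1/|\mathcal X|$.

Given $x_j$, the outputs are independent with average law $W_q(\cdot|x_j)$. For large $h'$, Chebyshev's inequality then shows that the test fails with conditional probability at least $1/(2|\mathcal X|)$. So Bob passes all tests with probability at most $(1-1/(2|\mathcal X|))^t$.

*Case 2: $a=\mathrm{same}$.* Given the past, each inner codeword in phase 3 is decoded wrongly with probability at most $\beta$. The number of errors is dominated by a $\mathrm{Binomial}(B,\beta)$ variable, so the outer decoder fails with probability $o(1)$.

Thus, for every message and strategy, the probability that Bob does not reject in phases 1 and 2 and yet fails to output the message is at most
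$$\Big(1-\frac1{2|\mathcal X|}\Big)^t+o(1). \tag{14}$$

Phases 1 and 2 do not involve the message, and James is causal. Hence the probability $\theta_\perp$ of rejection in these phases does not depend on the message. With $\theta_{\rm same}=1-\theta_\perp$, the code is non-malleable with error (14). Choose $t$ large, and then $h'$ so large that rejection is unlikely under the idle strategy. Both errors become arbitrarily small.

Finally, suppose $\{W_s\}$ is not symmetrizable. Omit phases 1 and 2, and use the stochastic inner code with fresh private randomness in each sub-block. The argument of Case 2 gives vanishing maximal error under every strategy, and hence non-malleability. ∎
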